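# A universal impostor for the diffeomorphism invariant dissimilarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dissimilarity DID of Cantelobre, Ciliberto, Guedj and Rudi is $O(\lambda)$ between a signal and a diffeomorphic copy of it, where $\lambda$ is the regularization parameter. We construct one fixed signal that meets the same bound against almost every sufficiently rough signal, without containing a diffeomorphic copy of any part of it. For a Sobolev kernel of smoothness $m$, and signals from $\mathbb R^d$ to $\mathbb R^p$ carrying fractional Brownian noise of index $\alpha$, such an impostor exists if and only if $\alpha<d^2/(p(d+2m))$. Above this threshold, the same signal attains the best possible exponent of $\lambda$. We prove that invariance itself forces the existence of impostors. We also determine, for every output kernel, how close one signal can be to all others at a fixed $\lambda$.

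## 1 Introduction

An invariant dissimilarity has two duties. It should be small on deformed copies of an object, and it should be large on other objects. For images and time series, the first duty has a developed theory (Bruna and Mallat, 2013; Bietti and Mairal, 2019). The second is harder to certify, since the freedom that absorbs a deformation may absorb much else.

In practice, the most damaging failure is a single input that matches many references. Such inputs are called *wolves* in biometrics (Une et al., 2007), and numerical search finds them for face recognition systems (Friedlander et al., 2022).

Cantelobre et al. (2022) introduced the kernel dissimilarity DID, written $D_\lambda$, and proved that $D_\lambda(f,f\circ Q)=O(\lambda)$ for smooth diffeomorphisms $Q$. They proposed using this bound as a threshold for recognizing copies. Their Section 3.1 leaves open how well DID discriminates. We study the strongest way in which discrimination could fail: one signal $g$, chosen in advance, satisfying the bound for almost every $f$.

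**Contributions.** We construct such a signal $g_\star$. Take any bounded signal and add an arbitrarily small multiple of a fractional Brownian field of index $\alpha<\alpha_\star:=d^2/(p(d+2m))$. The resulting $f$ almost surely satisfies $D_\lambda(f,g_\star)=O(\lambda)$. No signal has this property when $\alpha\ge\alpha_\star$ (Theorem 3.1). In that range we find the optimal exponent of $\lambda$, and $g_\star$ attains it (Theorem 3.3).

A better kernel does not remove the problem. Under mild nondegeneracy assumptions, $g_\star$ is an impostor for every pair of kernels that makes DID invariant (Theorem 3.4).

At a fixed $\lambda$, we compute $\inf_g\sup_fD_\lambda(f,g)$ up to constants that do not depend on the output kernel (Theorem 4.1). Finally, $g_\star$ deceives the Nyström estimator of DID under independent pixel noise (Proposition 4.3).

Several of our tools are classical. Rough fields have smooth occupation densities (Berman, 1969; Geman and Horowitz, 1980), and Galeati and Gubinelli (2020) exploit the insensitivity of this fact to a drift. We expand densities in the manner of Frazier and Jawerth (1985). Our lower bounds use local nondeterminism (Pitt, 1978) and a count of smoothness against dimension in the spirit of Vitushkin and Kolmogorov (see Tikhomirov, 1963). Theorem 4.1 uses the exchange argument for D-optimal designs (Fedorov, 1972); Neumayer and Ullrich (2026) use kernel D-optimal designs to bound sampling widths.

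**Outline.** Section 2 constructs the impostor. Section 3 states its properties and their optimality. Section 4 treats fixed regularization and finitely many pixels. The proofs are in the appendix.

## 2 The impostor

Let $X\subset\mathbb R^d$ be bounded and open with Lipschitz boundary. Let $\mu\in C_c^\infty(X)$ be a nonzero mask with support $\Omega$. A *signal* is a Borel map $X\to Y$, where $Y=\mathbb R^p$ except in Section 4.1.

The kernels $k_X,k_Y$ are bounded and continuous, with RKHSs $\mathcal H,\mathcal F$ and feature maps $\psi,\Phi$. A kernel is *Sobolev of smoothness $m$* if its RKHS is $H^m$ of the ambient Euclidean space, with an equivalent norm. We call $k_Y$ *separating* if $\nu\mapsto\int\Phi\,d\nu$ is injective on finite signed measures. Gaussian and Sobolev kernels are separating.

Put $F_\mu h=\int_X\Phi(f)\mu h\,dx$ and $Gq=\int_X\Phi(g)q\,dx$. The definition of DID and its closed form (Cantelobre et al., 2022, Theorem 4.2) read

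$$
D_\lambda(f,g)=\sup_{\|h\|_{\mathcal H}\le1}\ \min_{q\in\mathcal H}\ \|F_\mu h-Gq\|_{\mathcal F}^2+\lambda\|q\|_{\mathcal H}^2
=\lambda\|(GG^*+\lambda)^{-1/2}F_\mu\|_{\rm op}^2. \tag{1}
$$

We say that $g$ *passes for* $f$ if

$$
\Lambda(f,g):=\sup_{\lambda>0}D_\lambda(f,g)/\lambda<\infty .
$$

Their invariance theorem concerns Sobolev $k_X$ of smoothness $m>d/2$. It says that $g$ passes for $f$ whenever $g=f\circ Q$ on $Q^{-1}(\Omega)\subset X$ for a $C^{m+1}$ diffeomorphism $Q$.

### 2.1 Informal derivation of the impostor

**Weighted histograms.** Let $g_\#q$ be the signed measure $A\mapsto\int_{g^{-1}(A)}q\,dx$. We identify a measure with its density when it has one. Since $Gq=\int\Phi\,d(g_\#q)$, the signal $g$ passes for $f$ as soon as each histogram $f_\#(\mu h)$ equals $g_\#q$ for a weight with $\|q\|_{\mathcal H}\le C\|h\|_{\mathcal H}$.

**A dictionary of tiles.** Suppose that $g$ consists of $n$ tiles, each with a prescribed smooth histogram. A weight can combine these histograms freely, at a cost of $n^{m/d}$ in $H^m$. Densities of bandwidth $R$ require $n\approx R^p$ tiles. With one such chart for each dyadic $R$, we can expect to produce every density of smoothness greater than $mp/d$.

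**Noise smooths histograms.** Under noise of index $\alpha$, the Fourier transform of $f_\#(\mu h)$ has size $|\xi|^{-d/(2\alpha)}$. The histogram then has almost $(d/\alpha-p)/2$ derivatives. This exceeds $mp/d$ exactly when $\alpha<\alpha_\star$.

### 2.2 Definition of the impostor

Fix a smooth probability density $b_1$ supported in $[1/4,3/4]$, and set $b(x)=\prod_{i=1}^db_1(x_i)$. For a cube $E=x_E+\ell[0,1]^d$, let $b_E(x)=\ell^{-d}b((x-x_E)/\ell)$.

For $k\ge0$, let

$$
\kappa_k(t)=\frac1{4\pi}\Big(1+\sum_{|j|\le2^{k+1}}(1-2^{-k-1}|j|)e^{ijt}\Big).
$$

This is the average of the uniform density and a Fejér kernel, so it is a strictly positive probability density on $[-\pi,\pi]$. Let $P=[-\pi,\pi]^p$. Let $\Gamma_k\subset[-\pi,\pi)^p$ be the regular grid with $2^{k+2}$ points per axis, and put $n_k=|\Gamma_k|=2^{(k+2)p}$. For $a\in P$, define the density $\kappa_{k,a}(y)=\prod_i\kappa_k(y_i-a_i)$ on $P$. Finally, let $\beta=1/\lceil p/d\rceil$.

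**Lemma 2.1 (Tiles).** *There is a $\beta$-Hölder map $\gamma_{k,a}:[0,1]^d\to P$, vanishing near the boundary, such that $(\gamma_{k,a})_\#b=\kappa_{k,a}$.*

**Definition 2.2 (Impostor $g_\star$).** Fix an open ball $\mathcal B$ with centre $x_\star$, radius $\varrho\le1$ and closure in $X$. Let $U_j$, $j\ge1$, be the cube with centre $x_\star+(\varrho/(2j),0,\dots,0)$ and side $cj^{-2}$. For small $c$, these cubes are disjoint and lie in $\mathcal B$.

Enumerate the pairs of integers $L\ge1$, $k\ge0$ along diagonals, so that $(L,k)$ has index $j(L,k)\le(L+k)^2$. Divide $U_{j(L,k)}$ into $\lceil n_k^{1/d}\rceil^d$ equal cubes, and assign distinct ones $E(L,k,a)$ to the points $a\in\Gamma_k$. On $E=E(L,k,a)$, of side $\ell$, set

$$
g_\star(x)=L\,\gamma_{k,a}\big((x-x_E)/\ell\big).
$$

Set $g_\star=0$ elsewhere.

The signal $g_\star$ is locally $\beta$-Hölder away from $x_\star$. It does not depend on the kernels, the mask or $\lambda$.

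## 3 Limits to discrimination

One would hope that $g$ passes for $f$ only if it contains a diffeomorphic copy of at least some part of $f$. We test this on the random signals

$$
f=f_0+\sigma(U+B),\qquad\sigma>0. \tag{2}
$$

Here $f_0$ is a bounded signal, $U$ is a standard Gaussian vector, and $B$ is an independent fractional Brownian field of index $\alpha\in(0,1)$. The $p$ coordinates of $B$ are independent, continuous, centred Gaussian fields with $B_i(0)=0$ and $\mathbb E(B_i(x)-B_i(x'))^2=|x-x'|^{2\alpha}$.

**Theorem 3.1 (Universal impostor).** *Let $k_X$ be Sobolev of smoothness $m>d/2$, let $f$ be as in (2), and put*

$$
\alpha_\star=\frac{d^2}{p(d+2m)}.
$$

*(a) If $\alpha<\alpha_\star$, then almost surely there is $C_f<\infty$ such that*

$$
D_\lambda(f,g_\star)\le C_f\,\lambda\qquad\text{for every }\lambda>0\text{ and every }k_Y .
$$

*(b) If $\alpha<\alpha_\star$, then almost surely the set $\{x\in X\cap Q^{-1}(X):g_\star(x)=f(Q(x))\}$ has measure zero for every $C^1$ diffeomorphism $Q$ of $\mathbb R^d$.*

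*(c) If $\alpha\ge\alpha_\star$, $f_0$ is Lipschitz and $k_Y$ is separating, then every fixed signal $g$ satisfies $D_\lambda(f,g)/\lambda\to\infty$ almost surely as $\lambda\to0$.*

Since $f_0$ is arbitrary in (a), $g_\star$ passes for almost every $s$-Hölder signal, in the sense of prevalence, whenever $0<s<\min(1,\alpha_\star)$.

**Example 3.2 (Laplace kernel).** For $m=(d+1)/2$, the threshold is $1/3$ for scalar time series, $4/5$ for grey images and $4/15$ for RGB images. For scalar volumes it is $9/7$, so (a) and (b) hold for every $\alpha\in(0,1)$.

Above the threshold, $g_\star$ remains optimal, even among signals that may depend on $\lambda$, on $f_0$ and on the kernels.

**Theorem 3.3 (Optimal exponent).** *Let $k_X,k_Y$ be Sobolev of smoothness $m>d/2$ and $z+p/2$, with $z>0$. Let $f_0$ be Lipschitz, let $\alpha_\star\le\alpha<1$, and put*

$$
\theta=\frac{2z+d/\alpha}{2z+d/\alpha_\star}.
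$$

*(a) Almost surely, $D_\lambda(f,g_\star)=O(\lambda^\vartheta)$ as $\lambda\to0$ for every $\vartheta<\theta$.*

*(b) For each $\eta>0$ there are $c,\lambda_0>0$ such that $\mathbb P(D_\lambda(f,g)\ge c\lambda^\theta)\ge1-\eta$ for every signal $g$ and every $\lambda\le\lambda_0$.*

We next drop the assumption that $k_X$ is Sobolev.

**Theorem 3.4 (Invariance forces an impostor).** *Let $k_Y$ be separating. Let $k_X$ be a bounded continuous kernel on $X$ whose RKHS contains a smooth $h_0$ with $\int\mu h_0\ne0$. Suppose that $u\circ Q$ passes for $u$, for every Borel $u:\mathbb R^d\to\mathbb R^p$ and every smooth diffeomorphism $Q$ of $\mathbb R^d$ with $Q^{-1}(\Omega)\subset X$. Then the conclusions of Theorem 3.1(a) and (b) hold for all sufficiently small $\alpha>0$.*

### 3.1 Discussion on thresholds and symmetry

The constant $C_f$ may be large, so one might try to reject $g_\star$ with a tighter threshold. This also rejects true copies. In the setting of Theorem 3.1(a), let $k_Y$ be separating. For large $s$, put $Q_s(x)=x_\star+s(x-x_\star)$, and let $g_s$ equal $f\circ Q_s$ on $Q_s^{-1}(\Omega)$ and $0$ elsewhere. This reduced copy passes for $f$.

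Fix a unit vector $h$ with $\int\mu h\neq0$. Lemma A.1 gives $q$ with $(g_s)_\#q=f_\#(\mu h)$ and $\|q\|_{\mathcal H}^2\le\Lambda(f,g_s)$. Almost surely $f\ne0$ almost everywhere, so evaluating on $\mathbb R^p\setminus\{0\}$ gives $|\int\mu h|\le s^{-d}|\Omega|\,\|q\|_\infty$. Hence $\Lambda(f,g_s)\ge cs^{2d}$. For every large $s$, therefore,

$$
D_\lambda(f,g_\star)<D_\lambda(f,g_s)\qquad\text{for all small }\lambda .
$$

Symmetrizing DID does not make it conclusive either. The weights in our proof vanish outside $\mathcal B$, which can be arbitrarily small and disjoint from $\Omega$. Paste $g_\star|_{\mathcal B}$ into any two signals of the form (2) with $\alpha<\alpha_\star$. Almost surely, each then passes for the other.

These statements concern an adversarial $g$. They do not conflict with the experiments of Cantelobre et al., which compare natural images.

## 4 Impostors at finite resolution

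### 4.1 Fixed regularization

We now allow every reference $f$, with no noise assumption. Let $Y\subseteq\mathbb R^p$ be a nonempty Borel set, and normalize $\sup_yk_Y(y,y)=1$. For a probability measure $\nu$ on $Y$, put $C_\nu=\int\Phi\otimes\Phi\,d\nu$. Define

$$
\mathcal N(\tau)=\sup_\nu\operatorname{tr}C_\nu(C_\nu+\tau)^{-1},\qquad
n(\lambda)=\min\{n\in\mathbb N,\ n\ge1:\mathcal N(\lambda n^{2m/d})\le n/2\}.
$$

The minimum exists because $\mathcal N(\tau)\le1/\tau$. The function $\mathcal N$ is a maximal effective dimension; Janz et al. (2026) study the version for finite designs.

**Theorem 4.1 (Closest signal to all others).** *Let $k_X$ be Sobolev of smoothness $m>d/2$. There are $c,C>0$, depending only on $X,\mu,k_X$, such that for every $Y$, $k_Y$ and $\lambda\in(0,1]$,*

$$
c\,\lambda\,n(\lambda)^{1+2m/d}\ \le\ \inf_g\sup_fD_\lambda(f,g)\ \le\ C\,\lambda\,n(\lambda)^{1+2m/d}.
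$$

*The upper bound is achieved by a signal with at most $n(\lambda)$ colours.*

**Example 4.2.** Let $Y=[0,1]^p$. For a Sobolev kernel of smoothness $z+p/2$, the $j$-th eigenvalue of $C_\nu$ is $O(j^{-1-2z/p})$ uniformly in $\nu$, and Lebesgue measure attains this order (Birman and Solomyak, 1967). Thus $\mathcal N(\tau)\asymp\tau^{-p/(2z+p)}$ for $\tau\le1$, and

$$
\inf_g\sup_fD_\lambda(f,g)\asymp\lambda^{2z/(2z+d/\alpha_\star)}.
$$

For RGB images and Laplace kernels, this is $\lambda^{2/17}$.

For a Gaussian output kernel, the eigenvalues are $O(e^{-cj^{1/p}})$ uniformly in $\nu$ (Belkin, 2018), so $n(\lambda)=O(\log^p(1/\lambda))$. One colour chart is then within $O(\lambda\log^{p(1+2m/d)}(1/\lambda))$ of *every* signal. This is the invariance rate up to logarithms.

### 4.2 Approximate computation

The estimator $\widehat D_\lambda$ of Cantelobre et al. replaces $F_\mu$ and $G$ in (1) by $P_{\tilde Y}F_{\mu,N}P_{\tilde X}$ and $P_{\tilde Y}G_NP_{\tilde X}$. Here $F_{\mu,N},G_N$ are Monte Carlo approximations at independent uniform points $x_1,\dots,x_N\in X$. The operators $P_{\tilde X},P_{\tilde Y}$ are orthogonal Nyström projections, which we hold fixed.

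**Proposition 4.3 (Pixel noise).** *Let $k_X$ be Sobolev. Suppose that the reference is observed as $f_0(x_i)+\zeta_i$, where the $\zeta_i$ are independent of each other and of the points, with a common density $\phi\in C_c^\infty(\mathbb R^p)$. Its estimated dissimilarity to $g_\star$ satisfies*

$$
\mathbb E\,\widehat D_\lambda\le C\Big(\lambda+\frac1N+\sup_{x\in X}\|(I-P_{\tilde X})\psi(x)\|_{\mathcal H}^2\Big),
$$

*where $C$ depends on $f_0$ only through a bound on $\|f_0\|_\infty$.*

# Appendix

## A Background

We write $\hat\nu(\xi)=\int e^{-i\xi\cdot y}d\nu(y)$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Positive constants $c,C$ may change from line to line. Note that $d/\alpha_\star=p+2mp/d$. We use four standard facts.

**(F1)** The restriction map $J:H^m(\mathbb R^d)\to L^2(X)$ has singular values $s_i\le Ci^{-m/d}$. This follows by multiplying by a cutoff and truncating a Fourier series on a cube containing $X$.

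**(F2)** For each $l\ge1$, there is a $1/l$-Hölder map $[0,1]\to[0,1]^l$ that carries Lebesgue measure to Lebesgue measure (Milne, 1980).

**(F3)** Write $Q^*w=(w\circ Q)\,|\det\nabla Q|$. Let $w_0,w_1$ be smooth and nowhere zero on an open ball $O$, with $w_1-w_0\in C_c^\infty(O)$ of integral zero. Then $Q^*w_0=w_1$ for a smooth diffeomorphism $Q$ equal to the identity outside a compact subset of $O$ (Moser, 1965).

**(F4)** If $\nu$ is a finitely supported signed measure of total mass zero, the spectral representation of $B$ gives $\operatorname{Var}\int B_1d\nu=c\int_{\mathbb R^d}|\hat\nu(\omega)|^2|\omega|^{-d-2\alpha}d\omega$.

The next lemma is a form of the range inclusion criterion of Douglas (1966).

**Lemma A.1.** *As $\lambda\downarrow0$, $D_\lambda(f,g)/\lambda$ increases to $\Lambda(f,g)$. If this limit is finite and $k_Y$ is separating, then for each $h\in\mathcal H$ there is $q\in\mathcal H$ with $g_\#q=f_\#(\mu h)$ and $\|q\|_{\mathcal H}^2\le\Lambda(f,g)\|h\|_{\mathcal H}^2$.*

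*Proof.* Dividing the objective in (1) by $\lambda$ shows monotonicity. The minimizers $q_\lambda$ satisfy $\|q_\lambda\|^2\le\Lambda\|h\|^2$ and $\|F_\mu h-Gq_\lambda\|^2\le\lambda\Lambda\|h\|^2$. A weak cluster point $q$ therefore satisfies $Gq=F_\mu h$. Since $k_Y$ is separating, the two measures agree. ∎

**Lemma A.2.** *If the cubes $E_i$ have disjoint interiors and common side $\ell\le1$, then*

$$
\Big\|\sum_ic_ib_{E_i}\Big\|_{H^m}^2\le C\ell^{-d-2m}\sum_ic_i^2 .
$$

*Proof.* For integer $m\ge0$, use scaling and the disjointness of the supports. Otherwise, take an integer $M>m$ and use $\|q\|_{H^m}\le C\|q\|_{L^2}^{1-m/M}\|q\|_{H^M}^{m/M}$. ∎

## B Proof of the properties of $g_\star$

### B.1 Preliminary results

*Proof of Lemma 2.1.* Under the law $b(x)dx$, the variables $t_i=\int_0^{x_i}b_1$ are independent and uniform on $[0,1]$. Split the $p$ output coordinates into $d$ possibly empty groups of size at most $\lceil p/d\rceil$. Generate the $i$-th group from $t_i$ by (F2). This gives a $\beta$-Hölder map carrying $b$ to the uniform law on $[0,1]^p$.

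Now apply, in each coordinate, the quantile function of the corresponding factor of $\kappa_{k,a}$. These functions are Lipschitz because $\kappa_k\ge1/(4\pi)$. Finally, multiply by a smooth cutoff with values in $[0,1]$ that equals $1$ on $[1/4,3/4]^d$ and vanishes near the boundary. This does not change the image of $b$. ∎

The following lemma is the central property of $g_\star$. Its hypothesis holds when $k_X$ is Sobolev of smoothness $m$.

**Lemma B.1 (Every smooth density is a histogram of $g_\star$).** *Suppose that every smooth $q$ supported in $\overline{\mathcal B}$ lies in $\mathcal H$, with*

$$
\|q\|_{\mathcal H}\le C\|q\|_{H^m}. \tag{3}
$$

*Let $r>mp/d$ and let $L\ge1$ be an integer. For each real $\rho\in H^r(\mathbb R^p)$ supported in $[-L,L]^p$, there is $q\in\mathcal H$, vanishing outside $\mathcal B$, with*

$$
(g_\star)_\#q=\rho,\qquad\|q\|_{\mathcal H}\le C_{L,r}\|\rho\|_{H^r}.
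$$

*Proof.* **Step 1. Frequency bands.** The function $\tilde\rho(y)=L^p\rho(Ly)$ is supported in the interior of $P$, so its periodization belongs to $H^r$ of the torus. Split its Fourier series as $\sum_{k\ge0}\rho_k$. The term $\rho_0$ has the frequencies $|j|_\infty\le1$, and for $k\ge1$ the term $\rho_k$ has those with $2^{k-1}<|j|_\infty\le2^k$. Then $\|\rho_k\|_{L^2(P)}\le C_{L,r}2^{-kr}\|\rho\|_{H^r}$.

**Step 2. Exact expansion of a band.** For $|j|\le2^k$, we have $\int_{-\pi}^\pi\kappa_k(t)e^{-ijt}dt\ge1/4$. Dividing Fourier coefficients gives a real trigonometric polynomial $u_k$, of degree at most $2^k$ in each variable, such that

$$
\rho_k(y)=\int_Pu_k(a)\kappa_{k,a}(y)\,da,\qquad\|u_k\|_{L^2(P)}\le4^p\|\rho_k\|_{L^2(P)}.
$$

Both this integrand and $u_k^2$ have degree less than $2^{k+2}$ in each coordinate of $a$. The grid $\Gamma_k$ therefore integrates them exactly. With $c_{k,a}=(2\pi)^pu_k(a)/n_k$, we obtain

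$$
\rho_k=\sum_{a\in\Gamma_k}c_{k,a}\kappa_{k,a},\qquad\sum_{a\in\Gamma_k}c_{k,a}^2\le Cn_k^{-1}\|\rho_k\|_{L^2(P)}^2 .
$$

**Step 3. The weight.** Set $q_k=\sum_ac_{k,a}b_{E(L,k,a)}$. By Lemma 2.1, $(g_\star/L)_\#q_k=\rho_k$. The cubes involved have side at least $c(L+k)^{-4}n_k^{-1/d}$. By (3) and Lemma A.2,

$$
\|q_k\|_{\mathcal H}\le C(L+k)^{2d+4m}n_k^{m/d}\|\rho_k\|_{L^2(P)}
\le C_{L,r}(L+k)^{2d+4m}\,2^{-k(r-mp/d)}\|\rho\|_{H^r}.
$$

Thus $q=\sum_kq_k$ converges in $\mathcal H$, hence uniformly on $X$. The image measures converge in total variation, so $(g_\star/L)_\#q=\tilde\rho$. Rescaling gives the claim. ∎

For $f$ as in (2), write $I_w(\xi)=\int_Xw(x)e^{-i\xi\cdot f(x)}dx$. This is the Fourier transform of $f_\#w$.

**Lemma B.2.** *Let $k_X$ be bounded and continuous, and put $S(\xi)=\sup_{\|h\|_{\mathcal H}\le1}|I_{\mu h}(\xi)|^2$. If $s+p<d/\alpha$, then $\int S(\xi)\langle\xi\rangle^sd\xi<\infty$ almost surely.*

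*Proof.* Summing $|I_{\mu h}(\xi)|^2$ over an orthonormal basis of $\mathcal H$ gives

$$
S(\xi)\le\iint k_X(x,x')\mu(x)\mu(x')e^{-i\xi\cdot(f(x)-f(x'))}dx\,dx'.
$$

The signal $f_0$ contributes a factor of modulus one. Hence

$$
\mathbb ES(\xi)\le C\iint_{X\times X}e^{-\sigma^2|\xi|^2|x-x'|^{2\alpha}/2}dx\,dx'\le C\langle\xi\rangle^{-d/\alpha}.
$$

The integral in the statement therefore has finite expectation. ∎

### B.2 Proof of Theorem 3.1(a) and (b)

**Part (a).** Since $\alpha<\alpha_\star$, we can choose $r>mp/d$ with $2r+p<d/\alpha$. Almost surely, $f(\Omega)\subset[-L,L]^p$ for some integer $L$. By Lemma B.2, the measures $f_\#(\mu h)$ with $\|h\|_{\mathcal H}\le1$ almost surely have densities that form a bounded set in $H^r$. Lemma B.1 gives weights with $(g_\star)_\#q=f_\#(\mu h)$ and $\|q\|_{\mathcal H}^2\le C_f$. For these weights the first term in (1) vanishes, whatever $k_Y$ is.

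**Part (b).** First, $\alpha<\beta$. Indeed, $\beta=1$ if $p\le d$, while $\beta>d/(2p)>\alpha_\star$ if $p>d$.

For an integer $M\ge1$, let $\Psi_M(s)$ be $s^{-d}$ times the measure of

$$
\{(x,x')\in X^2:\ |x-x'|\le s,\ |f(x)-f(x')|\le M|x-x'|^\beta\}.
$$

The density of $f(x)-f(x')$ is at most $C|x-x'|^{-\alpha p}$, so $\mathbb E\Psi_M(s)\le C_Ms^{p(\beta-\alpha)}$. By Fatou's lemma, almost surely $\liminf_j\Psi_M(1/j)=0$ for every $M$.

If $f$ were $\beta$-Hölder on a set $A$ of positive measure, then for some $M$,

$$
\Psi_M(s)\ge s^{-d}\int_{|u|\le s}|A\cap(A-u)|\,du\longrightarrow c|A|>0 .
$$

So almost surely there is no such set.

Suppose now that $g_\star=f\circ Q$ on a set of positive measure. Choose a compact subset $A'$ of positive measure that avoids $x_\star$. Then $f=g_\star\circ Q^{-1}$ is $\beta$-Hölder on $Q(A')$, which has positive measure. This is a contradiction. ∎

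### B.3 Proof of Theorem 3.3(a)

Put $t=z+p/2$. It suffices to treat each rational $\vartheta\in(0,\theta)$. Choose $r>mp/d$ with $(2r+2t)\vartheta<2z+d/\alpha$. Take a real $\phi\in C_c^\infty([-1,1]^p)$ with integral one and enough vanishing moments that $\hat\phi(\xi)=1+O(|\xi|^{r+t})$.

For $\lambda\le1$, let $\epsilon=\lambda^{1/(2r+2t)}$ and $\phi_\epsilon=\epsilon^{-p}\phi(\cdot/\epsilon)$. Apply Lemma B.1 to $f_\#(\mu h)*\phi_\epsilon$, with $L$ independent of $h$ and $\lambda$. Since $\|\int\Phi\,d\nu\|_{\mathcal F}^2\le C\int|\hat\nu|^2\langle\xi\rangle^{-2t}d\xi$, we get

$$
D_\lambda(f,g_\star)\le C\int S(\xi)\langle\xi\rangle^{-2t}\Big(|1-\hat\phi(\epsilon\xi)|^2+(\epsilon\langle\xi\rangle)^{2r+2t}|\hat\phi(\epsilon\xi)|^2\Big)d\xi .
$$

The bracket is at most $C\min\{1,(\epsilon\langle\xi\rangle)^{2r+2t}\}\le C\lambda^\vartheta\langle\xi\rangle^{(2r+2t)\vartheta}$. Lemma B.2 applies with $s=(2r+2t)\vartheta-2t$ and completes the proof. ∎

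## C Proof of the lower bounds

Here $k_X$ is Sobolev and $f_0$ is Lipschitz. For $R\ge1$, let $\Xi_R=\{\xi\in\mathbb Z^p:R\le|\xi|\le2R\}$ and $n=|\Xi_R|\asymp R^p$. On these frequencies, we show that the histograms of any $g$ lie near a subspace of small dimension, while those of $f$ are unlikely to lie near any given such subspace.

### C.1 Preliminary results

**Lemma C.1 (Moments).** *Let $w,w'\in C_c^\infty(X)$ be real. Put $\delta=(\sigma|\xi|)^{-1/\alpha}$ and $a_0=\int_{\mathbb R^d}e^{-|u|^{2\alpha}/2}du$. As $|\xi|\to\infty$,*

$$
\delta^{-d}\,\mathbb E|I_w(\xi)|^2\to a_0\|w\|_2^2,\qquad
\delta^{-2d}\,\mathbb E\big[|I_w(\xi)|^2|I_{w'}(\xi)|^2\big]\to a_0^2\big(\|w\|_2^2\|w'\|_2^2+\langle w,w'\rangle_{L^2}^2\big).
$$

*Proof.* **Step 1. The second moment.** We have

$$
\mathbb E|I_w(\xi)|^2=\iint w(x)w(x')e^{-i\xi\cdot(f_0(x)-f_0(x'))}e^{-|(x-x')/\delta|^{2\alpha}/2}dx\,dx'.
$$

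Substitute $x'=x+\delta u$. The phase tends to $1$ because $|\xi|\delta\to0$. Dominated convergence gives the first limit.

**Step 2. A variance bound.** Let $\nu$ put mass $+1$ at each of $x_1,x_3$ and mass $-1$ at each of $x_2,x_4$. Set $v=\operatorname{Var}\int B_1d\nu$ and

$$
r_1=\max(|x_1-x_2|,|x_3-x_4|),\quad r_2=\max(|x_1-x_4|,|x_3-x_2|),\quad r_0=\min(r_1,r_2).
$$

We claim that $v\ge cr_0^{2\alpha}$, and may assume $r_0>0$. A pair attaining $r_1$ and a pair attaining $r_2$ share an index $i$. The point $x_i$ is at distance at least $r_0$ from both points of the opposite sign.

Fix a smooth $\phi_0\ge0$ supported in the open unit ball, with $\phi_0(0)=1$. Let $\phi=\phi_0((\cdot-x_i)/r_0)$, so that $|\int\phi\,d\nu|\ge1$. Fourier inversion, Cauchy–Schwarz and (F4) give

$$
1\le Cv\int|\hat\phi(\omega)|^2|\omega|^{d+2\alpha}d\omega=C'v\,r_0^{-2\alpha}.
$$

**Step 3. The fourth moment.** The mixed moment equals

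$$
\int w(x_1)w(x_2)w'(x_3)w'(x_4)\,e^{-i\xi\cdot\int f_0d\nu}\,e^{-v/(2\delta^{2\alpha})}\,dx_1\cdots dx_4 .
$$

On $\{r_1\le r_2\}$, substitute $x_2=x_1+\delta u$ and $x_4=x_3+\delta u'$, with Jacobian $\delta^{2d}$. By Step 2, the integrand is dominated by $C\exp(-c\max(|u|,|u'|)^{2\alpha})$ on $X^2\times\mathbb R^{2d}$.

Fix $x_1\ne x_3$ and $u,u'$. The condition $r_1\le r_2$ eventually holds, and the phase tends to $1$. The covariance of the two increments is a mixed second difference of $\frac12|\cdot|^{2\alpha}$ at $x_1-x_3\neq0$, so it is $O(\delta^2)$. Thus $v/\delta^{2\alpha}\to|u|^{2\alpha}+|u'|^{2\alpha}$. This region contributes $a_0^2\|w\|_2^2\|w'\|_2^2$ to the limit.

On $\{r_2<r_1\}$, exchange the roles of $x_2$ and $x_4$. The contribution is $a_0^2\langle w,w'\rangle_{L^2}^2$. ∎

For an integer $K\ge1$, choose real $L^2$-orthonormal functions $w_1,\dots,w_K\in C_c^\infty(\{\mu\ne0\})$. Put $h_j=w_j/\mu\in\mathcal H$ and $Z_j=(I_{w_j}(\xi))_{\xi\in\Xi_R}\in\mathbb C^n$.

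**Lemma C.2.** *For each $K$ there are $\varepsilon\in(0,1]$ and $c_0,R_0>0$ with the following property. For every $R\ge R_0$ and every deterministic subspace $V\subset\mathbb C^n$ of dimension at most $\varepsilon n$,*

$$
\mathbb P\Big(\sum_{j=1}^K\operatorname{dist}(Z_j,V)^2\ge c_0R^{p-d/\alpha}\Big)\ge1-\frac{11}K .
$$

*Proof.* **Step 1. The vectors are long.** By Lemma C.1, the mean of $\delta^{-d}\sum_j|I_{w_j}(\xi)|^2$ tends to $a_0K$ and its variance tends to $a_0^2K$. By Chebyshev's inequality, for large $|\xi|$ this variable is below $a_0K/2$ with probability at most $5/K$. By Markov's inequality, with probability at least $1-10/K$ this happens for at most half of the $\xi\in\Xi_R$. On that event, $\sum_j|Z_j|^2\ge2c_1nR^{-d/\alpha}$ for a constant $c_1>0$.

**Step 2. Their projections are short.** We have $I_w(\xi)=e^{-i\sigma\xi\cdot U}I_w^0(\xi)$, where $I_w^0$ is independent of $U$. The law of $\sigma U$ modulo $2\pi\mathbb Z^p$ has a bounded density. Integrating over $U$ first and using Parseval's identity, we get for every unit vector $e\in\mathbb C^n$ and large $R$

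$$
\mathbb E\sum_j|\langle Z_j,e\rangle|^2\le C\sum_j\sum_{\xi\in\Xi_R}|e_\xi|^2\,\mathbb E|I_{w_j}(\xi)|^2\le C_1R^{-d/\alpha}.
$$

Summing over an orthonormal basis of $V$ gives $\mathbb E\sum_j|P_VZ_j|^2\le C_1\varepsilon nR^{-d/\alpha}$, where $P_V$ is the orthogonal projection. Take $\varepsilon=\min\{1,c_1/(KC_1)\}$. Then $\sum_j|P_VZ_j|^2\le c_1nR^{-d/\alpha}$ with probability at least $1-1/K$. Subtracting this from the bound of Step 1 proves the lemma. ∎

Let $(e_i)$ be the right singular vectors of $J:\mathcal H\to L^2(X)$. Put $\omega_k(q)=\sum_{i>k}\langle q,e_i\rangle_{\mathcal H}^2$. This is at most $\|q\|_{\mathcal H}^2$ and tends to $0$ as $k\to\infty$.

**Lemma C.3.** *Let $g$ be any signal and let $\chi:\mathbb R^p\to[0,1]$ be Borel. Define $T:L^2(X;\mathbb C)\to\mathbb C^n$ by*

$$
(Tq)_\xi=\int_Xq(x)\chi(g(x))e^{-i\xi\cdot g(x)}dx .
$$

*Let $\varepsilon\in(0,1]$ and $k=\lfloor\varepsilon n/2\rfloor$. There is a subspace $V_R$ of dimension at most $\varepsilon n$ such that*

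$$
\operatorname{dist}(TJq,V_R)^2\le C_\varepsilon R^{-2mp/d}\omega_k(q)\qquad\text{for all }q\in\mathcal H .
$$

*The constant $C_\varepsilon$ does not depend on $g$ or $R$.*

*Proof.* We have $\|T\|_{\rm HS}^2\le n|X|$. Truncating the singular value decomposition gives $T=T'+T''$ with $\operatorname{rank}T'\le k$ and

$$
\|T''\|_{\rm op}^2\le n|X|/(k+1)\le2|X|/\varepsilon .
$$

Let $V_R=\operatorname{ran}T'+\operatorname{span}\{TJe_1,\dots,TJe_k\}$. Put $q'=q-\sum_{i\le k}\langle q,e_i\rangle_{\mathcal H}e_i$. Then $TJq-T''Jq'\in V_R$. By (F1), $\|Jq'\|_2^2\le C(k+1)^{-2m/d}\omega_k(q)$, and $k+1\ge c\varepsilon R^p$. ∎

### C.2 Proof of Theorem 3.1(c)

Fix $K$, take $\varepsilon,c_0$ from Lemma C.2, and apply Lemma C.3 with $\chi=1$. Set

$$
\Delta_R=R^{d/\alpha-p}\sum_j\operatorname{dist}(Z_j,V_R)^2 .
$$

On the event $\mathcal A=\{\Lambda(f,g)<\infty\}$, Lemma A.1 gives $q_j\in\mathcal H$ with $g_\#q_j=f_\#w_j$. Thus $Z_j=TJq_j$ for every $R$, with $q_j$ independent of $R$.

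Since $\alpha\ge\alpha_\star$, we have $d/\alpha-p\le2mp/d$. Hence, on $\mathcal A$,

$$
\Delta_R\le C_\varepsilon\sum_j\omega_k(q_j)\longrightarrow0\qquad(R\to\infty).
$$

This includes the case $\alpha=\alpha_\star$. Fatou's lemma along integer $R$ and Lemma C.2 give $\mathbb P(\mathcal A)\le\liminf_R\mathbb P(\Delta_R<c_0)\le11/K$. As $K$ is arbitrary, $\mathbb P(\mathcal A)=0$. The limit in the statement follows from Lemma A.1. ∎

### C.3 Proof of Theorem 3.3(b)

Put $t=z+p/2$ and take $K\ge22/\eta$. Choose $\chi\in C_c^\infty(\mathbb R^p)$, with values in $[0,1]$, such that $\chi=1$ on $f(\Omega)$ with probability at least $1-\eta/2$. Take $\varepsilon$ from Lemma C.2 and $V_R$ from Lemma C.3. We work on the event that $\chi=1$ on $f(\Omega)$ and that the bound of Lemma C.2 holds for $V_R$. For $R\ge R_0$, its probability is at least $1-\eta$.

For a unit vector $e\in\mathbb C^n$, the function $\chi(y)\sum_\xi\bar e_\xi e^{-i\xi\cdot y}$ has $H^t$ norm at most $CR^t$. For integer orders this follows from the Leibniz rule and Parseval's identity, and for other orders by interpolation. Testing $f_\#w_j-g_\#q$ against its real and imaginary parts gives

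$$
|Z_j-TJq|\le CR^t\|F_\mu h_j-Gq\|_{\mathcal F}\qquad\text{for all }q\in\mathcal H .
$$

Let $q_j$ be the minimizer in (1) associated with $h_j$. Then $\|F_\mu h_j-Gq_j\|^2+\lambda\|q_j\|^2\le\|h_j\|^2D_\lambda(f,g)$. The triangle inequality and Lemma C.3 yield

$$
c_0R^{p-d/\alpha}\le C\big(R^{2t}+\lambda^{-1}R^{-2mp/d}\big)D_\lambda(f,g).
$$

Take $R=\lambda^{-1/(2z+d/\alpha_\star)}$, which exceeds $R_0$ for small $\lambda$. The two terms in the bracket are then equal, so $D_\lambda(f,g)\ge cR^{-2z-d/\alpha}=c\lambda^\theta$. No constant depends on $g$. ∎

## D Proof of Theorem 3.4

Call a smooth diffeomorphism $Q$ *admissible* if $Q^{-1}(\Omega)\subset X$. Let $w=\mu h_0\in C_c^\infty(X)$, so that $\int w\ne0$.

**Step 1. Transported weights lie in $\mathcal H$.** Take a Borel injection $u:\mathbb R^d\to\mathbb R^p$. It maps Borel sets to Borel sets, so $u_\#$ is injective on finite signed measures. For admissible $Q$, invariance and Lemma A.1 give $q\in\mathcal H$ with $(u\circ Q)_\#q=u_\#w$. Hence $Q_\#q=w$. By change of variables and continuity, $q=Q^*w$ on $X$. So $Q^*w\in\mathcal H$ for every admissible $Q$.

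**Step 2. Test functions lie in $\mathcal H$.** Fix $x\in X$. Choose an admissible affine dilation $A$ with $w(Ax)\ne0$, and a ball $O\ni x$ on which $A^*w$ does not vanish. Then $O\subset X$.

Let $\phi\in C_c^\infty(O)$ have integral zero. For small $\epsilon>0$, (F3) gives $Q$, equal to the identity outside $O$, such that

$$
(A\circ Q)^*w=A^*w+\epsilon\phi .
$$

The map $A\circ Q$ is admissible, so Step 1 gives $\phi\in\mathcal H$. Another dilation of $w$ lies in $C_c^\infty(O)\cap\mathcal H$ and has nonzero integral. Therefore $C_c^\infty(O)\subset\mathcal H$. A partition of unity gives $C_c^\infty(X)\subset\mathcal H$.

**Step 3. Finitely many derivatives suffice.** Consider the inclusion into $\mathcal H$ of the Fréchet space of smooth functions supported in $\overline{\mathcal B}$. Its graph is closed, since convergence in either space implies pointwise convergence. It is therefore continuous, so (3) holds for some finite $m>d/2$.

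Appendix B.2 uses only (3) and the boundedness and continuity of $k_X$. Its conclusions thus hold whenever $\alpha<\min\{1,d^2/(p(d+2m))\}$. ∎

## E Proof of the results of Section 4

### E.1 Proof of Theorem 4.1

**Step 1. Reduction to single colours.** The ridge regression formula gives

$$
\mathcal E_g(y):=\min_q\|\Phi(y)-Gq\|_{\mathcal F}^2+\lambda\|q\|_{\mathcal H}^2=\lambda\langle\Phi(y),(GG^*+\lambda)^{-1}\Phi(y)\rangle .
$$

By (1) and the triangle inequality, $D_\lambda(f,g)\le\sup_{\|h\|\le1}\|\mu h\|_{L^1}^2\,\sup_y\mathcal E_g(y)$. For the constant signal $f\equiv y$, we have $D_\lambda(f,g)=\sup_{\|h\|\le1}|\int\mu h|^2\,\mathcal E_g(y)$. Both prefactors are positive and finite, so it suffices to estimate $\inf_g\sup_y\mathcal E_g(y)$.

**Step 2. Choosing the colours.** Let $n=n(\lambda)$ and $\tau=\lambda n^{1+2m/d}$. For $y_1,\dots,y_n\in Y$, put $A=\tau I+\sum_i\Phi(y_i)\otimes\Phi(y_i)$. Choose the points so that $\det(A/\tau)$ is at least half its supremum, which is finite. The numbers $l_i=\langle\Phi(y_i),A^{-1}\Phi(y_i)\rangle$ satisfy $\sum_il_i\le\mathcal N(\tau/n)\le n/2$. So $l_i\le1/2$ for some $i$.

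Let $A'=A-\Phi(y_i)\otimes\Phi(y_i)$. Replacing $y_i$ by any $y\in Y$ multiplies the determinant by

$$
(1-l_i)\big(1+\langle\Phi(y),A'^{-1}\Phi(y)\rangle\big),
$$

and this factor is at most $2$. Hence $\langle\Phi(y),A^{-1}\Phi(y)\rangle\le\langle\Phi(y),A'^{-1}\Phi(y)\rangle\le3$. By the ridge regression formula, each $y$ has coefficients $c_1,\dots,c_n$ with

$$
\Big\|\Phi(y)-\sum_ic_i\Phi(y_i)\Big\|_{\mathcal F}^2+\tau\sum_ic_i^2\le3\tau .
$$

**Step 3. The upper bound.** Divide a fixed cube in $X$, of side at most $1$, into $\lceil n^{1/d}\rceil^d$ equal cubes $E_i$. Let $g=y_i$ in the interior of $E_i$ for $i\le n$, and $g=y_1$ elsewhere. The weight $q=\sum_ic_ib_{E_i}$ satisfies $Gq=\sum_ic_i\Phi(y_i)$. By Lemma A.2, $\lambda\|q\|_{\mathcal H}^2\le C\tau\sum_ic_i^2$. Thus $\sup_y\mathcal E_g(y)\le C\tau$.

**Step 4. The lower bound.** Let $g$ be arbitrary. Since $\|G\|_{\rm op}\le C$ and $\lambda\le1$, we have $\sup_y\mathcal E_g(y)\ge c\lambda$. This settles the case $n(\lambda)=1$.

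Otherwise, let $n=n(\lambda)-1$ and $\tau=\lambda n^{2m/d}$. By minimality, some $\nu$ has $\operatorname{tr}C_\nu(C_\nu+\tau)^{-1}>n/2$. Let $\nu_g=g_\#1/|X|$ and $\Sigma=C_\nu+C_{\nu_g}$. By monotonicity of eigenvalues, $\operatorname{tr}\Sigma(\Sigma+\tau)^{-1}>n/2$.

Factor $G=TJ$, where $T:L^2(X)\to\mathcal F$ is given by $Tq=\int_X\Phi(g)q\,dx$. Then $TT^*=|X|C_{\nu_g}$. Splitting off the first $\lfloor n/4\rfloor$ singular values of $J$ and using (F1), we get

$$
GG^*+\lambda\preceq W+M,\qquad M=C_2n^{-2m/d}(\Sigma+\tau),
$$

where $W\succeq0$ has rank at most $n/4$. Let $\Pi$ be the orthogonal projection onto the range of $M^{-1/2}WM^{-1/2}$. Then

$$
(GG^*+\lambda)^{-1}\succeq(W+M)^{-1}\succeq M^{-1/2}(I-\Pi)M^{-1/2}.
$$

Integrate $\mathcal E_g$ against $\nu+\nu_g$. Since $0\preceq\Sigma(\Sigma+\tau)^{-1}\preceq I$,

$$
2\sup_y\mathcal E_g(y)\ge\lambda\operatorname{tr}\Sigma(GG^*+\lambda)^{-1}
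\ge\frac{\lambda n^{2m/d}}{C_2}\Big(\operatorname{tr}\Sigma(\Sigma+\tau)^{-1}-\frac n4\Big)
\ge\frac{\lambda n^{1+2m/d}}{4C_2}.
$$

As $n\ge n(\lambda)/2$, the theorem follows. ∎

### E.2 Proof of Proposition 4.3

Let $\bar F=\mathbb EF_{\mu,N}$. Then $\bar Fh=\int\Phi(y)\rho_h(y)\,dy$, where $\rho_h=(f_0)_\#(\mu h)*\phi$. These densities are supported in a fixed cube, and $\|\rho_h\|_{H^r}\le\|\mu h\|_{L^1}\|\phi\|_{H^r}$ for every $r$.

Given $\|h\|_{\mathcal H}\le1$, put $h'=P_{\tilde X}h$. Lemma B.1 gives $q$ with $Gq=\bar Fh'$ and $\|q\|_{\mathcal H}\le C$. Therefore

$$
F_{\mu,N}h'-G_NP_{\tilde X}q=(F_{\mu,N}-\bar F)h'+G(I-P_{\tilde X})q+(G-G_N)P_{\tilde X}q .
$$

Using this $q$ in the variational form of $\widehat D_\lambda$ gives

$$
\widehat D_\lambda\le C\big(\lambda+\|F_{\mu,N}-\bar F\|_{\rm HS}^2+\|G_N-G\|_{\rm HS}^2+\|G(I-P_{\tilde X})\|_{\rm op}^2\big).
$$

Each Hilbert–Schmidt term is the squared norm of an average of $N$ independent, bounded, centred vectors, so its expectation is at most $C/N$. Finally, $\|G(I-P_{\tilde X})\|_{\rm op}\le C\sup_{x\in X}\|(I-P_{\tilde X})\psi(x)\|_{\mathcal H}$. ∎
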